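# How Much Can a Queueing Network Amplify an Index of Dispersion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust queueing network analyzer of Whitt and You approximates the index of dispersion for counts (IDC) of a departure process by an average of the arrival and service IDCs. We ask how far the true IDC can rise above both. Consider a stationary open network of single-server queues with Markovian routing, i.i.d. service times of finite variance, and stationary ergodic external arrivals with bounded IDCs. We show that every flow has a bounded IDC, with a bound that is at most quadratic in the logarithm of the inverse spare capacity. For one queue, the arrival IDC is amplified by a factor of order at most $\log^2(1/(1-\rho))$ as $\rho\uparrow1$. Cox arrival processes attain this order, even in the limit of long time intervals. For queues in series with renewal arrivals, the largest departure IDC, over all times and all service-time distributions with given first two moments, is within absolute constant factors of $1+c_a^2+\sum_i\rho_i^2c_{s,i}^2$. For the same series model, we extend Kingman's bound on the mean waiting time to every station.

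## 1 Introduction

This paper examines a premise of analytical performance approximations for service systems. When service is delivered in several steps, congestion at one station depends on the variability of the customer flow coming from the others. That flow can rarely be described exactly, so an approximation needs a rule for how variability passes through a queue.

The usual rules take an average of the variability of the arrivals and the variability of the service. Under such a rule, no flow in a line of queues is more variable than the most variable model primitive. We ask by how much this can fail in a single-class open queueing network (OQN). We measure the variability of a stationary counting process $A$ by its *index of dispersion for counts* (IDC) and by the largest value of that function:
$$I_A(t)\equiv\frac{\operatorname{Var}(A(0,t])}{E[A(0,t]]},\qquad \|I_A\|\equiv\sup_{t>0}I_A(t).$$

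### 1.1 Approximations and Bounds

#### 1.1.1 Decomposition Approximations

The QNA of Whitt [25] averages squared coefficients of variation (scv's). Fendick and Whitt [11] showed that the whole variance-time curve matters for congestion. The robust queueing network analyzer (RQNA) of Whitt and You [29] therefore propagates entire IDCs, and converts them into mean workloads by the method of [28]. Its departure equation is again an average, with a weight taken from a heavy-traffic limit for the $GI/GI/1$ queue [27].

#### 1.1.2 The Variance of the Flows

Marshall [21] expressed the $GI/GI/1$ interdeparture variance in terms of the mean wait, and Daley [8] surveys the classical theory. Variance curves of particular single queues are analyzed in [12, 15], and asymptotic variances of network flows in [22]. Daley and Vesilo [9] studied how long-range dependence passes from input to output in some classical queues. That question is the closest to ours. We seek bounds that hold at all times and loads, using only second-order information about the primitives.

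#### 1.1.3 Bounds for Queues in Series

Kingman's bound [18] applies to the first station of a line. For later stations, two-moment bounds are available when the upstream service times are constant; see Tembe and Wolff [24], Niu [23] and the recent monotonicity theorem of Cao et al. [3]. For general service times, Wolfson [30] studied finiteness of moments, and Guang et al. [13] obtained moment bounds of the correct order for networks in multi-scale heavy traffic. We know of no earlier bound of Kingman's explicit form that allows general upstream service times at arbitrary loads.

#### 1.1.4 The Two Sources of Amplification

We identify two mechanisms and find the exact order of each.

1. **Dependence in the arrivals.** In a stationary OQN with finite service variances, bounded external IDCs give bounded internal IDCs (Theorem 1). For one queue, the worst-case amplification has order $\log^2(1/(1-\rho))$ as $\rho\uparrow1$, and it can persist as $t\to\infty$ (Theorem 2). Thus the asymptotic variance of the departures need not equal that of the arrivals.
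2. **Accumulation of service variability.** For queues in series with renewal arrivals, we bound the mean wait at each station and the departure IDC by *sums* of the primitive variances (Theorems 3 and 4). Rare long service times show that the sums cannot be replaced by averages (Theorem 5).

Several tools are borrowed. Lemma 1 is a burstiness bound in the spirit of Cruz [7], proved by a contraction like that of Harrison and Reiman [14]. Lemma 2 uses the Rademacher–Menshov dyadic argument [16], and §4 uses the truncated logarithm, a standard extremal function for such estimates. Lemma 3 is a form of the $\ell^1$ contraction property of monotone maps [4, 6]. Resampling one variable at a time comes from [5, 10], and Kesten [17] used the martingale version for passage times. Two-point extremal distributions are classical in queueing [26].

### 1.2 Organization

In §2 we specify the model and recall the RQNA equations. In §3 we bound the flows of a general OQN. In §4 we show that the logarithmic factor is needed. In §5 we treat queues in series. In §6 we compare with RQNA, and in §7 we list open problems.

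## 2 The Model and the RQNA Equations

### 2.1 The OQN Model

There are $K$ first-come first-served single-server stations with unlimited waiting space. Routing is Markovian with matrix $P=(p_{i,j})$, and $I-P'$ is invertible. The external arrival process $A_{0,i}$, if present, is simple, stationary and ergodic, with rate $\lambda_{0,i}$ and IDC $I_{a,0,i}$. Service times at station $i$ are positive and i.i.d., with mean $1/\mu_i$ and scv $c_{s,i}^2<\infty$. Let $\lambda\equiv(I-P')^{-1}\lambda_0$ and $\rho_i\equiv\lambda_i/\mu_i$. We assume that
$$\Delta_i\equiv\mu_i-\lambda_i>0\quad\text{for all }i,\qquad\text{and put}\qquad \Delta_*\equiv\min_i\Delta_i .$$

The *flows* are the total arrival process $A_i$, the departure process $D_i$, and the process $A_{i,j}$ of customers routed from $i$ to $j$. Let $Q_i(t)$ be the number of customers at station $i$.

We assume that the network is in *steady state*, in the following sense. The flows, the finite queue lengths and the residual service times are jointly stationary and ergodic on $\mathbb R$. Each service time is drawn when service starts, and each routing decision when service ends, independently of the past and of the external arrivals. For queues in series this is Loynes's construction [20]; for general networks see [2].

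We use three standard consequences [1]. Service starts and departures at station $i$ have rate $\lambda_i$. The server is idle with probability $1-\rho_i$. The mean residual service time is $\lambda_i(1+c_{s,i}^2)/(2\mu_i^2)$.

### 2.2 The Departure Equation

Let $I_a$, $I_s$ and $I_d$ be the arrival, service and departure IDCs at a station, where $I_s$ refers to the stationary renewal process of the service times. RQNA uses
$$I_d(t)\approx w(t)I_a(t)+(1-w(t))I_s(\rho t),\tag{1}$$
with $0\le w\le1$ and $w(\infty)=1$. In particular, it sets $I_d(\infty)=I_a(\infty)$. It approximates the mean workload by
$$Z^*=\sup_{x\ge0}\Big\{-(1-\rho)x+b\sqrt{\rho x(I_a(x)+c_s^2)/\mu}\Big\},\tag{2}$$
where $b$ is a fixed constant.

## 3 Bounding the IDCs of the Network Flows

In this section $C_P$ denotes a finite constant that depends only on $P$ and may change from line to line. Let
$$g\equiv(I-P')^{-1}\mathbf 1,\qquad \gamma\equiv\max_i g_i,$$
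so that $g_i\ge1$ and $P'g=g-\mathbf 1$.

### 3.1 A Sample-Path Bound

For an interval $J=(s,u]$, let $B_i(J)$ be the busy time of server $i$ in $J$. Define the centered flows
$$a_i(J)\equiv A_i(J)-\lambda_i|J|,\qquad d_i(J)\equiv D_i(J)-\lambda_i|J|,$$
and the arrival, routing and service noises
$$e_i(J)\equiv A_{0,i}(J)-\lambda_{0,i}|J|,\qquad r_{j,i}(J)\equiv A_{j,i}(J)-p_{j,i}D_j(J),\qquad z_i(J)\equiv D_i(J)-\mu_iB_i(J).$$
With $x_i\equiv e_i+\sum_jr_{j,i}$, conservation of customers gives
$$a=x+P'd,\qquad d(J)=a(J)+Q(s)-Q(u)=(I-P')^{-1}\big(x(J)+Q(s)-Q(u)\big).\tag{3}$$
We also have
$$Q_i(u)=\sup_{s\le u}\{a_i(s,u]-z_i(s,u]-\Delta_i(u-s)\}.\tag{4}$$
Indeed, the expression in braces is $Q_i(u)-Q_i(s)$ minus $\mu_i$ times the idle time in $(s,u]$, and the station was empty at some time before $u$.

Write $y[s]\equiv y(-s,0]$ for any of these interval functions.

**Lemma 1.** *The following holds almost surely. Suppose that $\sigma\ge0$, $\delta>0$ and*
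$$|x_i[s]|\le\sigma+\delta s,\qquad |z_i[s]|\le\sigma+\delta s\qquad\text{for all }i\text{ and }s\ge0.\tag{5}$$
*Then $|d_i[s]|\le5\gamma^2(\sigma+\delta s)$ for all $i$ and $s\ge 0$. If also $4\gamma\delta\le\Delta_*$, then $Q_i(0)\le3\gamma\sigma$ for all $i$.*

**Proof.** Let $\alpha\equiv\sup_{i,s}\{d_i[s]/g_i-4\delta s\}\ge0$. This is finite, because $d_i[s]/s\to0$ by ergodicity. Put $\theta_i\equiv(4g_i-2)\delta$. From $a=x+P'd$ and $P'g=g-\mathbf1$,
$$a_i[s]-z_i[s]\le(g_i-1)\alpha+2\sigma+\theta_is.\tag{6}$$

If $\Delta_i\le\theta_i$, we use $B_i(J)\le|J|$ to get
$$d_i[s]\le z_i[s]+\Delta_is\le\sigma+(4g_i-1)\delta s.$$
If $\Delta_i>\theta_i$, we use (3), (4) and (6) to get
$$d_i[s]\le a_i[s]+Q_i(-s)=z_i[s]+\sup_{u\ge s}\{a_i[u]-z_i[u]-\Delta_i(u-s)\}\le(g_i-1)\alpha+3\sigma+(4g_i-1)\delta s.$$
In both cases $d_i[s]/g_i-4\delta s\le\alpha-(\alpha-3\sigma)/g_i$. Taking the supremum shows that $\alpha\le3\sigma$. Hence $d_i[s]\le4\gamma(\sigma+\delta s)$, and (6) becomes
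$$a_i[s]-z_i[s]\le3\gamma\sigma+4\gamma\delta s.\tag{7}$$

By (4) and (7),
$$Q_i(0)-Q_i(-s)\le\sup_{0\le u\le s}\{a_i[u]-z_i[u]-\Delta_iu\}\le4\gamma(\sigma+\delta s).$$
Since $(I-P')^{-1}$ is nonnegative, (3) now gives $d_i[s]\ge-\gamma(1+4\gamma)(\sigma+\delta s)$. This proves the first claim. The second follows from (4) and (7). $\square$

### 3.2 Maximal Inequalities for the Primitives

Define
$$\Gamma\equiv\sum_i\lambda_{0,i}\beta_i+\sum_i\lambda_i(1+c_{s,i}^2),\qquad \beta_i\equiv\|I_{a,0,i}\|\log^2\Big(2+\frac{\lambda_{0,i}}{\Delta_*}\Big).\tag{8}$$
If $A_{0,i}$ is a renewal process with interarrival scv $c_{a,0,i}^2$, we may instead take $\beta_i\equiv1+c_{a,0,i}^2$. Put $\delta_0\equiv\Delta_*/(8\gamma)$.

**Lemma 2.** *For each $u>0$ there is a random variable $M(u)\ge0$ with $E[M(u)^2]\le C_P\Gamma u$ such that*
$$|x_i[s]|,\ |z_i[s]|\le M(u)+\delta_0u/2\qquad\text{for all }i\text{ and }0\le s\le u.$$

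**Proof.** We bound each noise separately and let $M(u)$ be the sum of the random bounds. Since $y[s]=y(-u,0]-y(-u,-s]$, stationarity lets us bound forward maxima instead, at the cost of a factor 2.

*Routing.* The process $r_{j,i}(0,v]$ is a martingale with second moment at most $\lambda_jp_{j,i}v$, so Doob's inequality applies.

*Service.* Drop the index $i$. Let $n(v)$ count the service starts in $(0,v]$, let $V_1,V_2,\dots$ be their service times, and let $R(v)$ be the residual service time. Then
$$z(0,v]=\big(D(0,v]-n(v)\big)+\sum_{k\le n(v)}(1-\mu V_k)-\mu\min(R(0),v)+\mu R(v)1\{n(v)\ge1\}.$$
We bound the second moment of the maximum absolute value of each term over $v\le u$.

- The first term is at most 1 in absolute value, and it vanishes unless a service starts or ends in $(0,u]$. This gives $2\lambda u$.
- The second term is a martingale, so Doob's inequality gives $4\lambda c_s^2u$.
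- The third gives $\mu^2uE[R(0)]=\lambda(1+c_s^2)u/2$.
- The fourth gives $E\sum_{k\le n(u)}(\mu V_k)^2=\lambda(1+c_s^2)u$.

*Renewal arrivals.* Apply the service estimate to a server that is never idle and whose service times are the interarrival times.

*General arrivals.* Let $q\ge0$ be the least integer with $2^q\ge2\lambda_{0,i}/\delta_0$. Counts are monotone, so for $s\le u$,
$$|e_i[s]|\le\max_{0\le k\le2^q}|e_i[k2^{-q}u]|+\delta_0u/2.$$
For $0\le l\le q$, divide $(-u,0]$ into $2^l$ equal intervals. The largest value of $|e_i|$ over these intervals has second moment at most $2^l\cdot\lambda_{0,i}\|I_{a,0,i}\|2^{-l}u$. Each interval $(-k2^{-q}u,0]$ is a disjoint union of such intervals, at most one from each level. By Minkowski's inequality, the maximum over $k$ has second moment at most
$$(q+1)^2\lambda_{0,i}\|I_{a,0,i}\|u\le C_P\lambda_{0,i}\beta_iu.\qquad\square$$

### 3.3 The Network Bound

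**Theorem 1.** *In the steady-state OQN of §2.1, every flow $F$ satisfies*
$$\operatorname{Var}(F(0,t])\le C_P\,\Gamma\,t\qquad\text{for all }t>0,$$
*with $\Gamma$ as in (8). In particular, for a single queue without feedback and an absolute constant $C$,*
$$\|I_d\|\le C\Big(\|I_a\|\log^2\frac2{1-\rho}+1+c_s^2\Big).\tag{9}$$

**Proof.** Assume $\Gamma<\infty$. Fix $t$ and let $Y_0\equiv\sup_{j\in\mathbb Z}\min(1,2^{-j})M(2^jt)$. By Lemma 2,
$$E[Y_0^2]\le C_P\Gamma t\sum_{j\in\mathbb Z}2^{-|j|}\le C_P\Gamma t.$$
Let $Y_t$ be the same variable with the time origin moved to $t$, and let $Y\equiv\max(Y_0,Y_t)$. Given $s>0$, apply Lemma 2 with $u=2^jt$, where $2^{j-1}t<s\le2^jt$. This shows that (5) holds at both origins, $0$ and $t$, with
$$\sigma=Y,\qquad\delta=\delta_0+2Y/t.$$

If $2Y/t\ge\delta_0$, the first part of Lemma 1 at origin $t$ gives $|d_i(0,t]|\le25\gamma^2Y$.

If $2Y/t<\delta_0$, then $4\gamma\delta\le\Delta_*$. The second part of Lemma 1 bounds every $Q_j(0)$ and $Q_j(t)$ by $3\gamma Y$. By (3),
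$$|d_i(0,t]|\le\gamma\max_j|x_j(0,t]|+3\gamma^2Y.$$

The second moments of $x_j(0,t]$ and $r_{i,j}(0,t]$ are at most $C_P\Gamma t$, so the claim holds for $D_i$. The other centered flows are $a=x+P'd$ and $p_{i,j}d_i+r_{i,j}$, so it holds for them too. $\square$

**Remark 1.** (Renewal arrivals.) If all external arrival processes are renewal, the bound does not involve the $\Delta_i$. It is then uniform over all loads and any number of bottlenecks, under second moments only. $\square$

## 4 Amplification by a Single Queue

We now show that the factor $\log^2$ in (9) is attained. The arrivals occasionally fall behind and then catch up, following a logarithmic profile. The variance of such an episode is spread over many time scales, so it is small at each one. The server can catch up only at rate $\Delta$, so the full shortfall remains in the departure count for a long time.

Let $\lambda=1$, so that $\Delta=(1-\rho)/\rho$. Assume $\Delta\le e^{-10}$, and put $N\equiv\Delta^{-1/2}$ and $\ell\equiv\log N\ge5$.

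### 4.1 The Arrival Process

Define
$$f(s)\equiv\big(\ell-\log(1+|s|)\big)^+,\qquad \omega(y)\equiv\int_{\mathbb R}(f(s+y)-f(s))^2\,ds,\qquad H\equiv\int_0^\infty\frac{\omega(y)}{y^2}\,dy.$$
Then $f(0)=\ell$, $|f'|\le1$, and $f$ vanishes outside $(-N,N)$. Moreover,
$$\omega(y)\le y^2\!\int f'^2\le2y^2,\qquad \omega(y)\le C_0y,\qquad \omega(y)\le4\!\int f^2\le16N.$$
The middle bound holds with $C_0\equiv\int\log^2|1+1/s|\,ds<\infty$, because $f$ is a 1-Lipschitz function of $\log|s|$. Using these bounds on $(0,1)$, $(1,N)$ and $(N,\infty)$, respectively, gives
$$H\le18+C_0\ell.\tag{10}$$

Fix $\theta>0$ and put $h_0\equiv2N\theta/H$. Divide the time axis into blocks, using the stationary version of the following i.i.d. construction. Each block has a scale $h$ with density $2h_0^2h^{-3}$ on $[h_0,\infty)$, an independent fair sign $\varepsilon$, and length $2Nh$. The mean length is $m\equiv4Nh_0$, so that
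$$2h_0^2/m=\theta/H.\tag{11}$$
On a block with center $\zeta$, set $\Psi(s)\equiv\varepsilon hf((s-\zeta)/h)$. The process $\Psi$ is stationary, ergodic and 1-Lipschitz. Let $A$ be the Cox process with intensity $1+\Psi'\in[0,2]$. It is simple, stationary and ergodic, with rate 1.

The signs make the contributions of different blocks to $\Psi(t)-\Psi(0)$ orthogonal. Hence Campbell's formula gives
$$\operatorname{Var}(A(0,t])-t=E[(\Psi(t)-\Psi(0))^2]=\frac{E[h^3\omega(t/h)]}m=\frac{2h_0^2}{m}\int_{h_0}^\infty\omega(t/h)\,dh.$$
Substituting $y=t/h$ and using (11), we obtain
$$I_a(t)=1+\frac\theta H\int_0^{t/h_0}\frac{\omega(y)}{y^2}\,dy.\tag{12}$$

### 4.2 The Departure Process

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\theta>0$ and every $\rho<1$ with $(1-\rho)/\rho\le e^{-10}$, there is a stationary ergodic rate-1 Cox process whose IDC increases continuously from $1$ to $1+\theta$, such that for every service-time distribution with mean $\rho$,*
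$$\liminf_{t\to\infty}I_d(t)\ge c\,\theta\log^2\frac{\rho}{1-\rho}.$$

**Proof.** Take the process of §4.1. The claim about its IDC is (12).

Let $\tau$ be the first block boundary after time 0, and number the subsequent blocks $1,2,\dots$. Their marks $(h_k,\varepsilon_k)$ are i.i.d. and independent of $(Q(0),\Psi(0),\tau)$. Let $n\equiv\lfloor t/(4m)\rfloor$. For $k\le n$, let $\mathcal E_k$ be the event that

1. $Q(0)+|\Psi(0)|+\tau\le\sqrt t$;
2. blocks $1,\dots,k-1$ have scales below $4\Delta t$ and total length at most $t/3$;
3. $\varepsilon_k=-1$ and $4\Delta t\le h_k\le t/(2N)$.

The events $\mathcal E_k$ are disjoint, and the three conditions are independent. The first two have probability $1-o(1)$ as $t\to\infty$, uniformly in $k\le n$. For the second, this follows from the law of large numbers and $n(h_0/(4\Delta t))^2\to0$. The endpoints in the third condition have ratio $N/8$. Therefore
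$$\sum_{k\le n}E[h_k^2;\mathcal E_k]=(1-o(1))\,nh_0^2\log(N/8)=(1-o(1))\,\frac{\theta t}{8H}\log(N/8).\tag{13}$$

On $\mathcal E_k$, for large $t$, the center $\zeta$ of block $k$ lies in $(0,t]$, and
$$D(0,t]\le Q(0)+A(0,\zeta]+D(\zeta,t].$$
Condition on $\Psi$ and $Q(0)$. Then $A(0,\zeta]$ is Poisson with mean $\zeta-\ell h_k-\Psi(0)\le2t$. Also, $D(\zeta,t]$ is at most one plus the number of renewals by time $t-\zeta$ formed from the service times that start after $\zeta$. That renewal process has rate $1+\Delta$.

By Chebyshev's inequality and the strong law, with conditional probability $1-o(1)$ uniformly,
$$A(0,\zeta]\le\zeta-\ell h_k-\Psi(0)+\Delta t/3,\qquad D(\zeta,t]\le(1+\Delta)(t-\zeta)+\Delta t/3.$$
For large $t$ we have $\sqrt t\le\Delta t/3$, and then these bounds give
$$D(0,t]\le t-\ell h_k+2\Delta t\le t-\ell h_k/2.$$
Since $E[D(0,t]]=t$, it follows from (13) that
$$\liminf_{t\to\infty}I_d(t)\ge\frac{\theta\,\ell^2(\ell-\log8)}{32H}.$$
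Now use (10) and $\ell=\frac12\log(\rho/(1-\rho))\ge5$. $\square$

**Remark 2.** (The limiting variability equation.) With $\theta=1$, Theorem 2 matches (9) in order as $\rho\uparrow1$. With $\theta$ small, the arrival IDC is uniformly close to that of a Poisson process, yet the departure IDC is arbitrarily large when $\rho$ is close enough to 1. Thus $I_d(\infty)=I_a(\infty)$ does not follow from boundedness and convergence of the arrival IDC.

There is no conflict with the central limit theorem, since $D(0,t]-A(0,t]$ is tight. The variance exhibited above comes from events with probability of order $1/t$. The arrival process depends on $\rho$ and the constant $c$ is small, so the theorem concerns worst-case order only. $\square$

## 5 Queues in Series

We now determine the dependence on the number of stations, which Theorem 1 leaves inside $C_P$. Consider $K$ stations in series fed by a rate-1 renewal process with scv $c_a^2<\infty$. Let $V_{m,0}$ be the interarrival time preceding customer $m\in\mathbb Z$, and let $V_{m,i}$ be that customer's service time at station $i$. We call these independent variables the *primitives*. Their variances are
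$$\sigma_0^2\equiv c_a^2,\qquad \sigma_i^2\equiv\rho_i^2c_{s,i}^2\quad(1\le i\le K).$$
The steady-state arrival epochs $T_{m,0}$ and departure epochs $T_{m,j}$ satisfy
$$T_{m,0}=T_{m-1,0}+V_{m,0},\qquad T_{m,j}=\max(T_{m-1,j},T_{m,j-1})+V_{m,j}.\tag{14}$$

By [20], the waiting times and the gaps $G_{m,j}\equiv T_{m,j}-T_{m-1,j}$ are stationary in $m$, and they are functions of the primitives of customers up to $m$. We have $E[G_{m,j}]=1$. By (14), $G_{m,j}\le\sum_{i\le j}V_{m,i}$, so the gaps are square integrable.

### 5.1 The Effect of One Primitive

Consider sequences that vanish for $m<0$, and write $\mathrm{TV}(y)\equiv\sum_m|y_m-y_{m-1}|$. Say that $\eta$ *follows* $y$ if $\eta_m$ lies between $\eta_{m-1}$ and $y_m$ for every $m$. In that case, $0\le y\le x$ implies $0\le\eta\le x$. Also,
$$|\eta_m-\eta_{m-1}|+|y_m-\eta_m|=|y_m-\eta_{m-1}|\le|y_m-y_{m-1}|+|y_{m-1}-\eta_{m-1}|,$$
and summing gives $\mathrm{TV}(\eta)\le\mathrm{TV}(y)$.

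**Lemma 3.** *Increase $V_{0,i}$ by $x\ge0$, keeping the epochs of earlier customers fixed. For $j\ge i$, let $y_m$ be the change in $T_{m,j}$. Then $0\le y_m\le x$. Moreover, $\mathrm{TV}(y)\le x$ if $i=0$, and $\mathrm{TV}(y)\le2x$ if $i\ge1$.*

**Proof.** If $j=i=0$, then $y_m=x1\{m\ge0\}$. If $j=i\ge1$, then $y_0=x$, and afterwards $y$ is nonincreasing and nonnegative. The change in a maximum of two numbers lies between their two changes. So by (14), the change at each later station follows the change at the preceding one. $\square$

We combine this lemma with a covariance formula. Order the primitives by customer and then by station. For a primitive $\xi$, let $\partial_\xi F$ be the change in $F$ when $\xi$ is replaced by an independent copy $\xi^*$. Let $\partial'_\xi F$ be the same change, computed after all later primitives have been replaced by independent copies. For square-integrable functions $F$ and $X$ of the primitives,
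$$\operatorname{Cov}(F,X)=\tfrac12\sum_\xi E[\partial_\xi F\,\partial'_\xi X].\tag{15}$$

To see this, condition on $\xi$, $\xi^*$ and the earlier primitives. The two factors are then independent. It follows that the term for $\xi$, including the factor $\frac12$, is the expected product of the Doob martingale differences of $F$ and $X$ at $\xi$. These terms sum to the covariance, because the remote past is trivial.

Exchanging $\xi$ and $\xi^*$ leaves the product unchanged. We may therefore regard each replacement as an increase by $x=|\xi-\xi^*|$, where $E[x^2]=2\operatorname{Var}(\xi)$.

### 5.2 The Mean Waiting Time

**Theorem 3.** *For the series model with rate-1 renewal arrivals, the steady-state waiting time $W$ at station $K$ satisfies*
$$E[W]\le\frac{c_a^2+2\sum_{i=1}^{K-1}\rho_i^2c_{s,i}^2+\rho_K^2c_{s,K}^2}{2(1-\rho_K)}.\tag{16}$$

For $K=1$ this is Kingman's bound. It applies to every station of a line, since later stations can be deleted. It does not deteriorate when upstream stations approach saturation.

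**Proof.** Let $X_m\equiv V_{m-1,K}-G_{m,K-1}$, which has mean $-\epsilon$, where $\epsilon\equiv1-\rho_K$. Then $W_m=(W_{m-1}+X_m)^+$, and $W_m=0$ for arbitrarily early $m$.

*Truncation.* Fix $B>0$. Let $\hat W_m\le W_m$ be the stationary solution of
$$\hat W_m=\min\big(B,(\hat W_{m-1}+X_m)^+\big)\tag{17}$$
that vanishes whenever $W_m$ does. Since $\hat W_0\to W_0$ as $B\to\infty$, by Fatou's lemma it suffices to bound $E[\hat W_0]$.

Put $U_m\equiv(\hat W_{m-1}+X_m)^-$. Then
$$\hat W_m\le\hat W_{m-1}+X_m+U_m,\qquad \hat W_m^2+U_m^2\le(\hat W_{m-1}+X_m)^2.$$
The first inequality gives $E[U_0]\ge\epsilon$. The second then gives $\epsilon^2\le2E[\hat W_{-1}X_0]+E[X_0^2]$. Equivalently,
$$\epsilon E[\hat W_0]\le\operatorname{Cov}(F_0,X_0),\qquad F_m\equiv\hat W_{m-1}+X_m/2.\tag{18}$$

*One perturbation.* Increase $V_{0,i}$ by $x$. Then $X_m$ changes by $\pm(y_m-y_{m-1})$. For $i<K$, the sign is negative and $y$ is given by Lemma 3 with $j=K-1$. For $i=K$, the sign is positive and $y_m=x1\{m\ge1\}$. Thus
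$$0\le y\le x,\qquad \mathrm{TV}(y)\le k_ix,$$
where $k_0=k_K=1$ and $k_i=2$ otherwise.

Write the change in $\hat W_m$ as $\pm(y_m-\eta_m)$, with the same sign. The right side of (17) is a nondecreasing 1-Lipschitz function of $\hat W_{m-1}+X_m$. Hence $y_m-\eta_m$ lies between $0$ and $y_m-\eta_{m-1}$. This says that $\eta$ follows $y$, so $0\le\eta\le x$. The change in $F_m$ is $\pm(\bar y_m-\eta_{m-1})$, where $\bar y_m\equiv(y_m+y_{m-1})/2$.

*Summation.* Apply (15) to $(F_0,X_0)$, and use stationarity to move the resampled primitive to customer 0. The primitives with station index $i$ contribute
$$\tfrac12E\sum_m(\bar y_m-\eta_{m-1})(y'_m-y'_{m-1}),\tag{19}$$
where $y'$ is computed with independent later primitives. The absolute values of the summands add to at most $k_ix^2$, which justifies the interchange of sum and expectation.

The sequences $y$ and $y'$ are exchangeable and have limits $y_\infty$ and $y'_\infty$. They satisfy
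$$\bar y_m(y'_m-y'_{m-1})+\bar y'_m(y_m-y_{m-1})=y_my'_m-y_{m-1}y'_{m-1}.$$
Consequently,
$$E\sum_m\bar y_m(y'_m-y'_{m-1})=\tfrac12E[y_\infty y'_\infty]\le\tfrac12E[xy'_\infty].$$
The total decrease of $y'$ is $(\mathrm{TV}(y')-y'_\infty)/2$, so
$$-\sum_m\eta_{m-1}(y'_m-y'_{m-1})\le\tfrac12x(k_ix-y'_\infty).$$
Adding these bounds shows that (19) is at most $k_iE[x^2]/4=k_i\sigma_i^2/2$. Sum over $i$ and use (18). $\square$

### 5.3 The Departure IDC

Let $S_k\equiv T_{0,K}-T_{-k,K}$, and define
$$v\equiv c_a^2+2\sum_{i=1}^K\rho_i^2c_{s,i}^2,\qquad M_n^\pm\equiv\max_{0\le k\le n}\pm(S_k-k).$$

**Lemma 4.** *For all $n$, $\operatorname{Var}(S_n)\le nv$. If $n\in\{1,2,4,\dots\}$, then $E[(M_n^\pm)^2]\le5nv$.*

**Proof.** Let $F$ be a maximum of $\pm(S_k-k)$ over a subset of $\{0,\dots,n\}$, or a difference of two such maxima with the same sign. Increase one primitive by $x$. Then $F$ changes by at most the oscillation of the changes in $T_{-n,K},\dots,T_{0,K}$. That oscillation is at most $x$ by Lemma 3, and it is also at most the sum of the absolute changes in the $n$ gaps. Thus
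$$(\partial_\xi F)^2\le x\sum_{m=-n+1}^0|\partial_\xi G_{m,K}|.$$
By (15) and the Cauchy–Schwarz inequality, $\operatorname{Var}(F)\le\frac12\sum_\xi E[(\partial_\xi F)^2]$. For each of the $n$ gaps, stationarity turns the sum over the perturbed customer into the total variation in Lemma 3. Hence
$$\operatorname{Var}(F)\le nv.\tag{20}$$
This includes $F=S_n$.

Now fix a sign and drop it. We have $M_{2n}=\max(M_n,\tilde M)$, where $\tilde M$ is the maximum over $n\le k\le2n$. Stationarity gives $E[\tilde M]=E[M_n]$. So by (20),
$$E[M_{2n}]=E[M_n]+\tfrac12E|\tilde M-M_n|\le E[M_n]+\tfrac12\sqrt{2nv}.$$
Since $E[M_1]\le\frac12\sqrt v$, induction gives $E[M_n]\le2\sqrt{nv}$. Apply (20) once more to $M_n$. $\square$

**Theorem 4.** *For the series model with rate-1 renewal arrivals, the IDC of the departures from station $K$ satisfies $\|I_d\|\le9+168v$.*

**Proof.** Let $D\equiv D_K(0,t]$. The Palm formula for the second factorial moment [1] reads $E[D(D-1)]=2\sum_{k\ge1}E(t-S_k)^+$. Since $E[S_k]=k$, we can rewrite it as
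$$\operatorname{Var}(D)=\{t\}(1-\{t\})+2\sum_{1\le k\le t}E(S_k-t)^++2\sum_{k>t}E(t-S_k)^+,\tag{21}$$
where $\{t\}$ is the fractional part of $t$. The first term is at most $t$.

*Terms with $k\le4t$.* These occur only if $t\ge1/4$. Take a power of two $n\in[4t,8t)$. We have $S_k-t\le M_n^+-(t-k)$ for $k\le t$, and $t-S_k\le M_n^--(k-t)$ for $t<k\le4t$. For any $M\ge0$,
$$\sum_{j\ge0}(M-j)^+\le M+M^2/2\le\tfrac12+M^2.$$
By Lemma 4, these terms contribute at most $2+20nv\le(8+160v)t$ to (21).

*Terms with $k>4t$.* Let $W^\circ\equiv\sup_{k\ge0}(k/2-S_k)$. This is the waiting time at an additional station with constant service time $1/2$, so $E[W^\circ]\le v$ by Theorem 3. If $k>4t$ and $S_k<t$, then $k<4W^\circ$. Each such $k$ has $(t-S_k)^+\le t$. These terms therefore contribute at most $8vt$. $\square$

### 5.4 The Extremal Service Times

Fix the arrival process and the values $\rho_i$ and $\sigma_i^2$. For large $L$ and $1\le i\le K$, let
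$$V_{m,i}=\begin{cases}\rho_i+L&\text{with probability }\sigma_i^2/(\sigma_i^2+L^2),\\ \rho_i-\sigma_i^2/L&\text{otherwise.}\end{cases}\tag{22}$$
These service times are positive and have the prescribed means and variances. Put $\Sigma\equiv\sum_{i=1}^K\rho_i^2c_{s,i}^2$.

**Theorem 5.** *For the series model with rate-1 renewal arrivals and service times (22),*
$$\liminf_{L\to\infty}I_d(L/2)\ge\frac\Sigma4,\qquad \liminf_{L\to\infty}E[W]\ge\frac{\Sigma}{2(1-\rho_K)}-C',\tag{23}$$
*where $C'$ does not depend on the parameters of station $K$. Consequently, the supremum over all service-time distributions with the given means and variances satisfies*
$$\tfrac16(1+c_a^2+\Sigma)\le\sup\|I_d\|\le336\,(1+c_a^2+\Sigma).\tag{24}$$

**Proof.** For (23) we may assume $\Sigma>0$. Call a customer *long* if at least one of its service times takes the larger value in (22). This has probability $q\sim\Sigma/L^2$. Let $R_m\equiv T_{m,K}-T_{m,0}$ be the total sojourn time. By Theorem 3, $E[R_m]$ is bounded in $L$.

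*The IDC.* If customer 0 is long, then $G_{0,K}\ge L-R_{-1}$, and $R_{-1}$ is independent of that event. For a stationary rate-1 point process with generic gap $G$, an interval of length $t$ is empty with probability $E(G-t)^+$. An empty interval has squared deviation $t^2$ from the mean count. Hence
$$I_d(t)\ge t\,E(G_{0,K}-t)^+\ge tq\,(L-t-E[R_{-1}]).$$
Take $t=L/2$.

*The mean wait.* With probability $q(1-q)^j$, customer $-j$ is the last long customer among those numbered at most 0. On that event,
$$T_{0,K}\ge T_{-j,0}+L+j(\rho_K-\sigma_K^2/L).$$
The event is independent of the arrivals. With $\epsilon_L\equiv1-\rho_K+\sigma_K^2/L$, it follows that
$$E[R_0]\ge\sum_{j\ge0}q(1-q)^j(L-j\epsilon_L)^+\ge q(1-q)^{L/\epsilon_L}\frac{L^2}{2\epsilon_L}\longrightarrow\frac\Sigma{2(1-\rho_K)}.$$
The difference $E[R_0]-E[W]$ is at most $K$ plus the sum of the bounds (16) for stations $1,\dots,K-1$. Take that number as $C'$.

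*The two-sided bound.* The upper bound in (24) follows from Theorem 4. Letting $t\downarrow0$ in (21) gives $\|I_d\|\ge1$. The departure count differs from the external arrival count by a tight term, so the renewal central limit theorem and Fatou's lemma give $\|I_d\|\ge c_a^2$. Finally,
$$\max(1,c_a^2,\Sigma/4)\ge(1+c_a^2+\Sigma)/6.\qquad\square$$

**Remark 3.** (The coefficient 2.) Take deterministic arrivals and let $\rho_K\uparrow1$ in (23). This shows that the coefficient 2 of the upstream variances in (16) cannot be replaced by a number below 1. We have not determined its best value in $[1,2]$. $\square$

## 6 Comparison with RQNA

Take Poisson arrivals, $c_{s,i}^2=1$ at every station, and $\rho_i=\rho$ for $i<K$.

By Lorden's inequality [19], the expected number of renewals in $(0,u]$ after a renewal epoch exceeds $u$ times the rate by at most the scv $c^2$. The Palm formula used in (21) then bounds the IDC of a stationary renewal process by $1+2c^2$. So every IDC produced by (1) in this example is at most 3, whatever the service-time distributions. By (2), the approximate workload at station $K$ satisfies
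$$Z^*\le\frac{b^2\rho_K^2}{1-\rho_K}.$$

Now use the service times (22). By Theorem 5, applied to the first $K-1$ stations, the true arrival IDC at station $K$ reaches $(K-1)\rho^2/4-o(1)$ as $L\to\infty$. The true mean workload satisfies $E[Z]\ge\rho_KE[W]$ by Brumelle's formula [1]. Thus (23) gives
$$\liminf_{\rho_K\uparrow1}\ \liminf_{L\to\infty}\ \frac{E[Z]}{Z^*}\ge\frac{1+(K-1)\rho^2}{2b^2}.$$

RQNA can therefore underestimate both an IDC and a mean workload by a factor of order $K$, although every primitive IDC is at most 3. This is consistent with its heavy-traffic exactness for fixed distributions, which takes the two limits in the other order.

## 7 Conclusions

Queues can amplify an index of dispersion, but only by a limited amount. For a single queue with stationary ergodic arrivals, the worst-case factor has order $\log^2(1/(1-\rho))$. An upper bound of the same form holds in every stationary OQN of §2.1, with a constant depending on the routing. For queues in series with renewal arrivals, the service variances add in the worst case, both in the departure IDC and in Kingman's bound.

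Open problems include (i) finding the best coefficient in (16), (ii) finding the sharp dependence on $P$ in Theorem 1, and (iii) deciding whether the departure IDC stays bounded in $K$ for a line of identical stations with a fixed light-tailed service-time distribution.

## References

[1] F. Baccelli and P. Brémaud. *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[2] F. Baccelli and S. Foss. Ergodicity of Jackson-type queueing networks. *Queueing Systems* 17, 1994.

[3] H. Cao, J.-Q. Hu and Q. Wang. On Niu's conjecture for two-station tandem queues. arXiv:2610.22837, 2026.

[4] C.-S. Chang. On the input-output map of a G/G/1 queue. *J. Appl. Probab.* 31, 1994.

[5] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.

[6] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 1980.

[7] R. L. Cruz. A calculus for network delay, Parts I and II. *IEEE Trans. Inform. Theory* 37, 1991.

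[8] D. J. Daley. Queueing output processes. *Adv. Appl. Probab.* 8, 1976.

[9] D. J. Daley and R. Vesilo. Long range dependence of inputs and outputs of some classical queues. *Fields Institute Communications*, 179–186, 2000.

[10] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[11] K. W. Fendick and W. Whitt. Measurements and approximations to describe the offered traffic and predict the average workload in a single-server queue. *Proc. IEEE* 77, 1989.

[12] P. W. Glynn and R. J. Wang. A heavy-traffic perspective on departure process variability. *Stochastic Process. Appl.* 166, 2023.

[13] J. Guang, X. Chen and J. G. Dai. Uniform moment bounds for generalized Jackson networks in multi-scale heavy traffic. arXiv:2401.14647, 2024.

[14] J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. *Ann. Probab.* 9, 1981.

[15] S. Hautphenne, Y. Kerner, Y. Nazarathy and P. Taylor. The second order terms of the variance curves for some queueing output processes. arXiv:1311.0069.

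[16] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

[17] H. Kesten. On the speed of convergence in first-passage percolation. *Ann. Appl. Probab.* 3, 1993.

[18] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.

[19] G. Lorden. On excess over the boundary. *Ann. Math. Statist.* 41, 1970.

[20] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 1962.

[21] K. T. Marshall. Some inequalities in queuing. *Oper. Res.* 16, 1968.

[22] S. B. Moka, Y. Nazarathy and W. Scheinhardt. Diffusion parameters of flows in stable multi-class queueing networks. arXiv:1311.5610.

[23] S.-C. Niu. Bounds for the expected delays in some tandem queues. *J. Appl. Probab.* 17, 1980.

[24] S. V. Tembe and R. W. Wolff. The optimal order of service in tandem queues. *Oper. Res.* 22, 1974.

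[25] W. Whitt. The queueing network analyzer. *Bell System Tech. J.* 62, 1983.

[26] W. Whitt. On approximations for queues, I: Extremal distributions. *AT&T Bell Lab. Tech. J.* 63, 1984.

[27] W. Whitt and W. You. Heavy-traffic limit of the GI/GI/1 stationary departure process and its variance function. *Stochastic Systems* 8, 2018.

[28] W. Whitt and W. You. Using robust queueing to expose the impact of dependence in single-server queues. *Oper. Res.* 66, 2018.

[29] W. Whitt and W. You. A robust queueing network analyzer based on indices of dispersion. arXiv:2003.11174, 2020.

[30] B. Wolfson. Some moment results for certain tandem and multiple-server queues. *J. Appl. Probab.* 21, 1984.
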